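\documentclass{article}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[hmargin=1.25in,vmargin=1.15in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Graded Synchronization and Noise:\\ A Mechanism for Precision without Metastability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronizing $n$ noisy learning systems divides the variance of the noise by $n$. On a non-convex objective it can also trap them in a poor local minimum for a time exponential in $n$. Here we show that one fixed, symmetric network keeps almost all of the noise reduction and avoids the trap. It is a chain whose $i$-th link has strength $i^2/(1+\log i)^\gamma$, with $\gamma>2$. For any regularized Morse objective with a unique global minimizer, in any dimension and at any fixed noise level, the population reaches that minimizer in time polylogarithmic in $n$, with mean-square error $O((\log n)^{1+\gamma/2}/n)$. We also find the order of the best precision compatible with fast relaxation. Error $O(\log n/n)$ is attainable with nearly logarithmic relaxation time. In the presence of a second local minimum, every symmetric network with error below $c\log n/n$ has relaxation time at least $e^{\sqrt n}$.
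\end{abstract}

\section{Introduction}
A learner built from noisy parts must suppress noise to represent a solution accurately. It must also retain noise to abandon a bad solution. Synchronization is a well-studied answer to the first demand: diffusively coupled copies of a system follow a consensus trajectory whose variance is of order $1/n$ (Needleman et al., 2001; Tabareau et al., 2010). Bouvrie and Slotine (2013) made this quantitative for regularized regression, bounding the error of the network by an exponentially decaying transient plus a residual which is $O(1/n)$ under strong coupling. They closed with simulations on a double-well objective. There the noise amplitude could not be changed, yet a gradual increase of the coupling led twenty systems to the better well and held them in it. This raises the question of whether coupling alone can make a population both precise and globally convergent on a general landscape.

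There is good reason for doubt. A tightly synchronized population behaves like one system at temperature $1/n$, whose relaxation time is exponential in $n$ (Holley et al., 1989). Phase transitions and metastability are well documented for all-to-all and ring couplings (Dawson, 1983; Berglund et al., 2007; Di Ges\`u and Le Peutrec, 2017). Guarantees for coupled gradient systems typically assume convexity (Boffi and Slotine, 2020; Borovykh et al., 2020) or concern escape from saddle points (Vlaski and Sayed, 2019). Coupled copies have also been proposed for escaping bad minima, with support from simulation and mean-field analysis (Suykens et al., 2001; Kantas et al., 2019; Leleu et al., 2026). Provably fast global methods do exist, but they compare values of the objective and have access to a noise-free or cooled system (Dong and Tong, 2020; Kontoyiannis and Meyn, 2026). The networks considered here can do neither.

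In this paper we prove that coupling alone suffices, if its strength is graded across the population. The network need not vary in time, nor depend on the objective or the noise level (Section~\ref{sec:model}). We obtain a bound of the form known for regression, up to logarithmic factors, for objectives with any number of local minima (Section~\ref{sec:main}). We then show that some logarithmic loss is unavoidable: among all symmetric networks, fast relaxation is possible down to error of order $\log n/n$ and no further (Section~\ref{sec:limit}).

The closest precedent for the mechanism is \emph{spatial coupling} in coding theory, where a seed launches a wave that carries a chain out of a metastable state (Kudekar et al., 2011). Hassani et al.\ (2012) and Caltagirone et al.\ (2014) studied this wave in chains of Curie--Weiss models, and Risler (2008) proved invasion by fronts for deterministic gradient systems. The idea of a seeded front comes from these works. In spatial coupling, however, the seed is biased towards the correct answer, and the analysis concerns a deterministic, monotone limiting recursion. Here the units are identical, noise creates the seed, and the estimates apply to the finite stochastic system with no monotonicity assumed.

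\section{Non-convex learning on a network}\label{sec:model}
Consider $n$ systems with states $X^i_t\in\R^d$, coupled through constant weights $W_{ij}=W_{ji}\ge0$:
\begin{equation}\label{eq:sde}
dX^i_t=-\nabla U(X^i_t)\,dt+\sum_{j}W_{ij}(X^j_t-X^i_t)\,dt+\sigma\,dB^i_t .
\end{equation}
The Brownian motions are independent and $\sigma>0$ is fixed. We assume throughout that the objective is a bounded loss plus a Tikhonov penalty, with a well-defined optimum:
\begin{enumerate}\itemsep0pt
\item[(A1)] $U(a)=\frac m2|a|^2+U_0(a)$, where $m>0$ and $U_0$ is smooth and bounded together with its derivatives up to order three.
\item[(A2)] $U$ has a unique global minimizer $a_*$, and $\nabla^2U(a_*)$ is positive definite.
\end{enumerate}
Any smooth landscape on a closed ball extends to one satisfying (A1). We call $U$ \emph{Morse} if all its critical points are non-degenerate.

Let $L=\diag(W\one)-W$ be the network Laplacian, and write $a\one$ for the configuration $(a,\dots,a)$. The system is reversible with respect to the probability measure
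\[
\mu(dx)\propto e^{-2H(x)/\sigma^2}dx,\qquad H(x)=\sum_iU(x_i)+\tfrac12\scal{x}{Lx}.
\]
Its steady-state error and its spectral gap (the inverse of its relaxation time) are
\[
\err=\E_\mu\bigl[\tfrac1n|x-a_*\one|^2\bigr],\qquad
\gap=\inf_f\frac{\sigma^2\,\E_\mu|\nabla f|^2}{2\operatorname{Var}_\mu f}.
\]

\subsection{Network structure}
Given $\gamma>0$ and $\kappa\in[0,1]$, the \emph{graded chain} couples only consecutive units, with
\begin{equation}\label{eq:chain}
W_{i,i+1}=\beta_i^2,\qquad \beta_i:=i\,(\kappa+\ell_i^{-\gamma})^{1/2},\qquad \ell_i:=1+\log i .
\end{equation}
Unit $i$ is synchronized with about $\beta_i$ of its neighbors, so $1/\beta_i$ acts as its temperature. The sum $Q_n:=\sum_{i\le n}1/\beta_i$ is of order $(\log n)^{1+\gamma/2}$ if $\kappa=0$, and of order $\log n$ if $\kappa>0$.

\section{Graded coupling removes metastability}\label{sec:main}
\subsection{Convergence behavior}
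Our main result is a non-convex counterpart of Theorem 3.1 in Bouvrie and Slotine (2013).

\begin{theorem}\label{thm:main}
Let $U$ be Morse, and consider the graded chain with $\kappa=0$ and $\gamma>2$. There are constants $C,n_0$, depending only on $U,\sigma,\gamma$, such that for all $n\ge n_0$, all initial states $x$ and all $t\ge0$,
\[
\E_x\bigl[\tfrac1n|X_t-a_*\one|^2\bigr]\le
C\Bigl(1+\frac{|x|^2}{n}\Bigr)e^{-t/(\log n)^{C}}+C\,\frac{(\log n)^{1+\gamma/2}}{n}.
\]
The first term on the right also bounds the total variation distance between the law of $X_t$ and $\mu$.
\end{theorem}

For the asymptotic rate the Morse condition is not needed, and the exponent does not depend on the landscape.

\begin{theorem}\label{thm:gap}
There is $\kappa_0=\kappa_0(U,\sigma)>0$ with the following property. Suppose either that $\kappa=0$ and $\gamma>0$, or that $0<\kappa\le\kappa_0$ and $0<\gamma<1$. Then for all large $n$ the graded chain satisfies
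\[
\gap\ge c\,(\log n)^{-1-\gamma},\qquad \err\le C\,Q_n/n,
\]
where $c,C>0$ do not depend on $n$.
\end{theorem}

Proofs are given in the Appendix. They use three properties of the profile $\beta_i$.

First, $\beta_i$ is nearly linear. This makes $Q_n$ small, and hence the population precise.

Second, $\beta_i/i$ is eventually small. Moving the first $K$ units from a poor minimum to $a_*$ gains energy of order $K$ and creates an interface costing order $\beta_K$. Every synchronized local minimum is therefore destroyed by a nucleus whose size does not depend on $n$.

Third, $\beta_i$ is strictly concave for large $i$. When $d\ge2$ the chain can wind around the hills of $U$, and one might fear that such patterns would stall the interface. Concavity makes them unstable to sliding along the chain. This adapts the argument by which Casten and Holland (1978), Matano (1979) and Jimbo and Morita (1994) excluded stable patterns in convex domains.

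\section{The limit of collective precision}\label{sec:limit}
No symmetric network can improve the order $\log n/n$ of Theorem~\ref{thm:gap} while remaining fast.

\begin{theorem}\label{thm:lower}
Suppose $U$ has a non-degenerate local minimizer other than $a_*$. There are constants $c_0,c,C,n_0>0$, depending only on $U$ and $\sigma$, such that the following holds for $n\ge n_0$ and every symmetric $W\ge0$. Write $\err=Q/n$. If $Q\le c_0\log n$, then
\[
\gap\le\exp\bigl(-c\,n\,e^{-CQ}\bigr)\le e^{-\sqrt n}.
\]
If the weighted graph is vertex-transitive and $Q\le c_0\sqrt n$, then $\gap\le e^{-cn/Q}$.
\end{theorem}

\subsection{Discussion}
The three theorems have the following consequences and limitations.
\begin{enumerate}\itemsep0pt
\item With a second well present, error $O(1/n)$ forces relaxation time $e^{cn}$ in every symmetric network. Giving up one factor of $\log n$ in precision reduces this to $(\log n)^{1+\gamma}$, for any $\gamma>0$.
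\item Heterogeneity is essential. Uniform all-to-all networks, rings and periodic lattices are already slow at error $c_0/\sqrt n$.
\item In the regression setting, coupling has no effect on the rate at which the consensus converges (Bouvrie and Slotine, 2013, Section 3.2). With several minima it makes the difference between polylogarithmic and exponential time.
\item The landscape is fixed as $n$ grows. The constants may be exponentially large in the barrier heights and in $d$, so we make no claim about the worst-case complexity of optimization. Theorem~\ref{thm:lower} does not cover directed or time-varying networks.
\end{enumerate}

\appendix
\section{Proofs}
Rescaling the state by $\sqrt2/\sigma$ preserves (A1), (A2) and $W$. We may thus take $\sigma=\sqrt2$, and also $U(a_*)=0$. Constants $c,C>0$ may change from line to line and never depend on $n$, which is assumed large. Let $M$ bound $m+\|\nabla^2U_0\|$ and $\|\nabla^3U_0\|$, and let $R:=1+\sup|\nabla U_0|/m$. We write $|\cdot|$ for Euclidean norms, $\|x\|_\infty=\max_i|x_i|$, and
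\[
G=(L+m)^{-1},\qquad \cE(f)=\int|\nabla f|^2d\mu,\qquad \cN(f)=\int f^2d\mu+\cE(f).
\]
The matrix $G$ has non-negative entries and row sums $1/m$. Maps such as $\nabla U_0$ act on configurations unit by unit. Unless specified, $f$ is smooth and constant outside a compact set.

We use two standard facts.
\begin{enumerate}\itemsep0pt
\item[(F1)] On a convex set, a density proportional to $e^{-H_1-H_2}$ with $\nabla^2H_1\ge c>0$ satisfies a Poincar\'e inequality with constant $e^{\sup H_2-\inf H_2}/c$ (Brascamp and Lieb, 1976; Holley and Stroock, 1987).
\item[(F2)] Since $\nabla^2H\ge-M$, the semigroup $P_t$ of \eqref{eq:sde} satisfies $(P_tg(x))^2\le e^{C|x-y|^2}P_t(g^2)(y)$ for bounded $g$ and $t\ge1$, with $C=C(M)$ (Wang, 1997).
\end{enumerate}

\subsection{Preliminary estimates}
\begin{lemma}\label{lem:any}
For any symmetric network, let $z(x):=G\nabla H(x)$. Then:
\begin{enumerate}\itemsep0pt
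\item[(a)] $\int f^2|z_i|^2d\mu\le CG_{ii}\,\cN(f)$.
\item[(b)] $c\tr G\le n\err\le C\tr G$.
\item[(c)] If $Y$ is a smooth vector field, bounded together with its Jacobian, then
\[
-\int f^2\,\nabla^2H[Y,Y]\,d\mu\le2\int\bigl(|Y|^2|\nabla f|^2+f^2\|\nabla Y\|_{HS}^2\bigr)d\mu .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each coordinate of $z_i$ has the form $\zeta=\partial_eH$ for a constant vector $e$ with $\scal e{(L+m)e}=G_{ii}$. Hence $|e|^2$ and $\partial_e\zeta$ are at most $CG_{ii}$. Integration by parts gives
\[
\int f^2\zeta^2d\mu=\int\bigl(2f\zeta\,\partial_ef+f^2\partial_e\zeta\bigr)d\mu\le\tfrac12\int f^2\zeta^2d\mu+CG_{ii}\cN(f).
\]
(b) Integration by parts also gives $d\tr G=\E_\mu\scal z{x-a_*\one}$. The lower bound follows from Cauchy--Schwarz and (a). For the upper bound put $J(t)=\det(L+t)^{-d/2}$, and note that
\begin{equation}\label{eq:det}
J(t)/J(M)\le\exp(C_t\tr G),\qquad 0<t\le M.
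\end{equation}
Since $c|a-a_*|^2\le U(a)\le\frac M2|a-a_*|^2$, we have $\E_\mu\exp(\frac c2|x-a_*\one|^2)\le J(c)/J(M)$. Now apply Jensen's inequality.

(c) For $\xi=fY$, integrating by parts twice gives the Bochner identity
\[
0\le\int(\xi\cdot\nabla H-\operatorname{div}\xi)^2d\mu=\int\bigl(\nabla^2H[\xi,\xi]+\tr((\nabla\xi)^2)\bigr)d\mu .
\]
Bound the trace by $\|\nabla\xi\|_{HS}^2$.
\end{proof}

For the graded chain define $(Du)_i=\beta_i(u_{i+1}-u_i)$ for $1\le i<n$, with the conventions $(Du)_n=0$ and $\beta_0=0$. Then $L=D^\top D$. Put $\|u\|^2:=|u|^2+|Du|^2$.

\begin{lemma}\label{lem:local}
Let $N_i$ be the set of integers in $[i-\beta_i/4,\,i+1]\cap[1,n]$. For every configuration $u$,
\[
|u_i|^2\le\frac C{\beta_i}\|u\|^2,\qquad |(Du)_i|\le\frac C{\beta_i}\sum_{j\in N_i}\bigl(|u_j|+|(Lu)_j|\bigr).
\]
In particular $G_{ii}\le C/\beta_i$, and the $i$-th row of $DG$ has squared norm at most $C/\beta_i$.
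\end{lemma}
\begin{proof}
We have $|N_i|\asymp\beta_i$, and $\beta_j\asymp\beta_i$ on $N_i$. Thus $|u_i-u_j|^2\le C|Du|^2/\beta_i$ for $j\in N_i$. Averaging over $j$ gives the first bound.

For the second let $i<n$. The flux $\beta_j(Du)_j$ varies over $N_i$ by at most $s:=\sum_{N_i}|(Lu)_j|$. Choose $j_1<j_2$ in the first and last thirds of $N_i$ with $|u_{j_1}|+|u_{j_2}|\le C\beta_i^{-1}\sum_{N_i}|u_j|$. Then
\[
u_{j_2}-u_{j_1}=\bigl(\beta_i(Du)_i+O(s)\bigr)\sum_{j_1\le j<j_2}\beta_j^{-2},
\]
and the last sum is comparable to $1/\beta_i$. This gives the second bound.

For the last two claims, apply the first bound to the $i$-th column of $G$, and the second, with Cauchy--Schwarz, to $u=Gg$ for arbitrary $g$.
\end{proof}

Set $\rho_i:=\ell_i^{-1-\gamma}$. Part (b) of the next lemma is the sliding instability.

\begin{lemma}\label{lem:slide}
For a configuration $u$ let $p=Du$, $F=\nabla U(u)$ and $r=\nabla H(u)=Lu+F$. Let $A_i$ be the average of $\nabla^2U$ over the segment $[u_i,u_{i+1}]$.
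\begin{enumerate}\itemsep0pt
\item[(a)] For scalar weights $\psi_i\ge0$,
\[
|\psi F|^2+|\psi Lu|^2\le C|\psi r|^2+C\sum_{i<n}\bigl(\psi_i\psi_{i+1}+(D\psi)_i^2\bigr)|p_i|^2.
\]
\item[(b)] There is a constant $i_0$ such that, if $\chi_i=0$ for $i\le i_0$, then $V=\chi p$ satisfies
\[
\scal V{(L+A)V}\le-c\sum_i\rho_i|V_i|^2+\sum_{i<n}\beta_i\beta_{i+1}(\chi_{i+1}-\chi_i)^2|p_i||p_{i+1}|+\scal{D^\top(\chi^2p)}r .
\]
Here $(D^\top(\chi^2p))_i=\chi_i^2(Lu)_i+\beta_{i-1}(\chi_{i-1}^2-\chi_i^2)p_{i-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $DF=Ap$. For (a), write $|\psi F|^2=\scal{\psi F}{\psi r}-\scal p{D(\psi^2F)}$ and
\[
D(\psi^2F)_i=\psi_i\psi_{i+1}A_ip_i+(D\psi)_i(\psi_{i+1}F_{i+1}+\psi_iF_i).
\]
Young's inequality bounds $|\psi F|^2$, and $Lu=r-F$ gives the rest.

For (b), expanding squares with $V_n=0$ gives the two identities
\begin{align*}
|D^\top V|^2&=\sum_{i<n}\beta_i\beta_{i+1}|V_{i+1}-V_i|^2+\sum_{i<n}\beta_i(2\beta_i-\beta_{i-1}-\beta_{i+1})|V_i|^2,\\
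|D^\top V|^2&=\scal{\chi^2p}{DD^\top p}+\sum_{i<n}\beta_i\beta_{i+1}(\chi_{i+1}-\chi_i)^2\,p_i\cdot p_{i+1}.
\end{align*}
Regard $\beta$ as a function of a real index. Differentiating \eqref{eq:chain} shows that $\beta'>0$ for large arguments, and that $-\beta\beta''=\frac\gamma2\ell^{-1-\gamma}+O(\ell^{-2-\gamma})$. For large $i_0$ the first line is therefore at least $\scal V{LV}+c\sum\rho_i|V_i|^2$. Substitute $DD^\top p=Dr-Ap$ in the second line.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
The error bound follows from Lemma~\ref{lem:any}(b) and $G_{ii}\le C/\beta_i$. For the gap, decompose
\[
x=u+z,\qquad u=u(x):=-G\nabla U_0(x),
\]
and use the notation of Lemma~\ref{lem:slide} for this $u$. We have $\|u\|_\infty\le R-1$ and $\|Lu\|_\infty\le C$, so $\|p\|_\infty\le C$ by Lemma~\ref{lem:local}. Moreover $r=\nabla U_0(u)-\nabla U_0(x)$, so $|r_i|\le M|z_i|$. With $q:=2+\gamma$, define
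\[
\cD=\sum_i\rho_i\ell_i^{-2q}|p_i|^2,\qquad \cZ=\sum_i\rho_i^{-1}\ell_i^{-2q}|z_i|^2 .
\]
Since $\sum_{i\ge1}\rho_i^{-1}\ell_i^{-2q}/\beta_i<\infty$, Lemma~\ref{lem:any}(a) gives
\begin{equation}\label{eq:Z}
\int f^2\cZ\,d\mu\le C\cN(f).
\end{equation}

\paragraph{Step 1: unsynchronized states.}
Take $\chi_i=\ell_i^{-q}$ for $i>i_0$, zero otherwise, and $V=\chi p$. We estimate the error terms in Lemma~\ref{lem:slide}(b). In both parameter regimes, as $i\to\infty$,
\[
\beta_i\beta_{i+1}(\chi_{i+1}-\chi_i)^2\le C(\kappa+\ell_i^{-\gamma})\ell_i^{-2-2q}=o(\rho_i\ell_i^{-2q}).
\]
As $p$ is bounded, the middle term is at most $\varepsilon\cD+C_\varepsilon$ for any $\varepsilon>0$. By Lemma~\ref{lem:slide}(a) with $\psi_i^2=\rho_i\ell_i^{-2q}$, the last term is at most
\[
C\sum_i\ell_i^{-2q}\bigl(|(Lu)_i|+|p_{i-1}|\bigr)|z_i|\le C\sqrt{(\cD+\cZ)\cZ}.
\]
Finally, $\|\nabla^2U(x_i)-A_i\|\le C(|z_i|+1/\beta_i)$. Replacing $A_i$ by $\nabla^2U(x_i)$ thus costs at most $C\sqrt{\cD\cZ}+C$. Altogether, for every $x$,
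\[
\nabla^2H(x)[V,V]\le-c\cD+C(1+\cZ).
\]

The Jacobian of $x\mapsto V$ is $-\chi DG\diag(\nabla^2U_0(x_i))$. Lemma~\ref{lem:local} gives $\|\nabla V\|_{HS}^2\le C\sum\chi_i^2/\beta_i\le C$. For a constant $\Theta\ge1$ let $Y=V/(\Theta+\rho_n|V|^2)^{1/2}$. Then $|Y|^2\le1/\rho_n$ and $\|\nabla Y\|_{HS}^2\le C/\Theta$. Since $\rho_n|V|^2\le\cD$,
\[
\nabla^2H[Y,Y]\le-\frac{c\cD}{\Theta+\cD}+\frac{C(1+\cZ)}\Theta .
\]
For an integer $K<n$ put $\Omega=\{\cD\le\Theta,\ \cZ\le\Theta,\ |z_{K+1}|\le1\}$. Lemma~\ref{lem:any}(a), (c) and \eqref{eq:Z} yield
\[
\int_{\Omega^c}f^2d\mu\le C\bigl(\Theta^{-1}+\beta_{K+1}^{-1}\bigr)\cN(f)+C\rho_n^{-1}\cE(f).
\]
Fix $\Theta$ large. Then for every sufficiently large $K$,
\begin{equation}\label{eq:step1}
\int_{\Omega^c}f^2d\mu\le\tfrac14\int f^2d\mu+C\rho_n^{-1}\cE(f).
\end{equation}
On $\Omega$, Cauchy--Schwarz gives $|u_i-u_n|^2\le\Theta\sum_{j\ge i}\ell_j^{2q}/(\rho_j\beta_j^2)\le C\ell_i^C/i$. Together with $\cZ\le\Theta$, this implies
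\begin{equation}\label{eq:sync}
\sum_{i\le k}|x_i-u_n|^2\le C\ell_k^C\qquad(x\in\Omega,\ k\le n),
\end{equation}
with $C$ independent of $K$.

\paragraph{Step 2: states synchronized near $a_*$.}
Choose $r_0>0$ so that $\nabla^2U\ge c$ within distance $2r_0$ of $a_*$. Then $\nabla^2U(a)\ge c-C(|a-a_*|-r_0)_+^2$ for all $a$. Consider the convex set
\[
S=\Bigl\{x:\ \sum_{i>K}\beta_i^{-1}(|x_i-a_*|-r_0)_+^2\le\varepsilon\Bigr\},
\]
and let $H_1=H-\sum_{i\le K}U_0(x_i)$. By Lemma~\ref{lem:local}, on $S$ we have
\[
\nabla^2H_1[\xi,\xi]\ge|D\xi|^2+c|\xi|^2-C\varepsilon\|\xi\|^2.
\]
Fix $\varepsilon$ small. Then (F1) gives
\begin{equation}\label{eq:step2}
\int_Sf^2d\mu\le C_K\cE(f)\qquad\text{whenever }\int_Sf\,d\mu=0 .
\end{equation}
Summing \eqref{eq:sync} over dyadic ranges gives $\sum_{i>K}|x_i-u_n|^2/\beta_i\le CK^{-1/2}$ on $\Omega$. For large $K$, every $x\in\Omega$ with $|u_n-a_*|\le r_0$ therefore lies in $S$.

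\paragraph{Step 3: states synchronized elsewhere.}
Let $\vartheta:=\inf_{|a-a_*|>r_0}U(a)>0$. The function $\min(U,\vartheta)$ is Lipschitz. By \eqref{eq:sync} and Cauchy--Schwarz, for large $K$ all remaining points of $\Omega$ lie in
\[
S'=\Bigl\{x:\ \sum_{i\le K}U(x_i)\ge\vartheta K/2,\ \ |x_{K+1}|\le R\Bigr\}.
\]
Condition on $x_{K+1},\dots,x_n$, with $|x_{K+1}|\le R$. The conditional law of the first $K$ units is
\[
\Xi^{-1}e^{-\sum_{i\le K}U(x_i)}\nu(dx),
\]
where $\nu$ is the law of the Gaussian walk pinned at $x_{K+1}$ with increment covariances $\beta_i^{-2}I$.

To bound $\Xi$ from below, let the profile $h$ equal $a_*$ except on the last $\lceil\beta_K/2\rceil$ edges, along which it moves linearly to $h_{K+1}=x_{K+1}$. For large $K$,
\[
\tfrac M2|h-a_*\one|^2+\tfrac12|Dh|^2\le C_*\beta_K,
\]
with $C_*$ depending only on $U$. Substitute $x=h+\zeta$, where $\zeta$ is the walk pinned at $0$, and apply Jensen's inequality. Since $\E|\zeta|^2=d\sum_{j\le K}j/\beta_j^2\le C\ell_K^{1+\gamma}$, we get
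\[
\log\Xi\ge-C_*\beta_K-C\ell_K^{1+\gamma}.
\]
Now $\beta_K/K\to\sqrt\kappa$. Set $\kappa_0:=\min\{1,(\vartheta/4C_*)^2\}$. For $\kappa\le\kappa_0$ and large $K$, the conditional probability of $S'$ is at most $e^{-\vartheta K/2}/\Xi\le1/8$.

By (F1) the conditional law has Poincar\'e constant at most $C_K$. Write $f^2\le2(f-\bar f)^2+2\bar f^2$, where $\bar f$ is the conditional mean. This gives
\begin{equation}\label{eq:step3}
\int_{S'}f^2d\mu\le C_K\cE(f)+\tfrac14\int f^2d\mu .
\end{equation}

Fix $K$ large enough for all three steps. The sets $\Omega^c$, $S$ and $S'$ cover the state space. Subtract from $f$ its mean on $S$, and add \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}. We obtain $\operatorname{Var}_\mu f\le\int f^2d\mu\le C\rho_n^{-1}\cE(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The initial energy may be of order $n$, so the gap alone would give a time of order $n/\rho_n$. We show that, away from synchronized critical points, the energy falls at a rate nearly proportional to the squared distance from them. The difficulty is that the noisy end of the chain might hold the rest near a saddle. Lemma~\ref{lem:buffer} finds a stretch of the chain which separates the two, and Lemma~\ref{lem:escape} uses it to force an escape.

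Let $\mathcal C$ be the finite set of critical points of $U$. By (A1) and the Morse condition, $\dist(a,\mathcal C)\le C|\nabla U(a)|$. Put
\[
\Lambda=\log n,\quad T=\Lambda^{\gamma+4},\quad\delta=T^{-2},\quad \Pi=\Lambda^{C_2},\quad b(y)=\min_{a\in\mathcal C}\|y-a\one\|^2,
\]
where $C_2$ is a sufficiently large constant.

We will use the following counting fact twice.
\begin{enumerate}
\item[(F3)] Let $\Gamma\subset\R$ be finite, $g(e)=\varepsilon+\dist(e,\Gamma)$ and $0<\theta\le1$. Consider intervals in $[-E,E]$ whose interiors cover each point at most twice. If each contains a point $e$ and has length at least $\theta g(e)$, then there are at most $C\theta^{-1}|\Gamma|\log(2+E/\varepsilon)$ of them.
\end{enumerate}
Indeed, $g$ is $1$-Lipschitz, so each interval contributes at least $\theta/2$ to $\int_{-E}^E de/g(e)$.

\begin{lemma}\label{lem:buffer}
There is a constant $C_1$ such that the following holds for all sufficiently large $C_2$. Suppose $\|y\|_\infty\le R$, $b:=b(y)\ge\Pi$ and $|\nabla H(y)|^2\le b/\Pi$. Then there are $a\in\mathcal C$ and a power of two $k\in[b\Lambda^{-C_1},bT^{-2}]$, with $3k<n$, such that:
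\begin{enumerate}\itemsep0pt
\item[(i)] $|y_i-a|\le\delta$ for $k\le i\le2k$;
\item[(ii)] some $V\neq0$ vanishing on $\{i\le2k\}$ has $\nabla^2H(y)[V,V]\le-c\rho_n|V|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:slide} with $u=y$. From $|p|^2=\scal y{r-F}$ we get $b\le Cn+|r|^2$. Hence $b\le Cn$ and $3bT^{-2}<n$. Let $k_0=\lceil b\Lambda^{-C_1}\rceil$. Once $C_1$ is fixed, the quantity
\begin{equation}\label{eq:small}
(1+|r|^2)/k_0\le2\Lambda^{C_1-C_2}
\end{equation}
is smaller than any prescribed negative power of $\Lambda$ if $C_2$ is large. Lemma~\ref{lem:local} gives $|p_i|^2\le C+C|r|^2/\beta_i$. Therefore
\begin{equation}\label{eq:pbound}
|p_i|\le C\quad(i\ge k_0),\qquad\sum_{i\le3k}|p_i|^2\le Ck\quad(k\ge k_0).
\end{equation}

(i) Consider $e_i=\frac12|p_i|^2-U(y_{i+1})$. Square the relation $\beta_{i-1}p_{i-1}=\beta_ip_i-(F_i-r_i)$, and use
\[
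U(y_{i+1})-U(y_i)\ge p_i\cdot F_i/\beta_i-M|p_i|^2/(2\beta_i^2).
\]
Since $1-\beta_{i-1}^2/\beta_i^2\ge1/i$ for large $i$, we find
\[
e_i-e_{i-1}\le-\frac{|p_{i-1}|^2}{2i}+C\frac{|r_i|}{\beta_i}+\frac C{\beta_i^2}\qquad(k_0<i<n).
\]
By Cauchy--Schwarz and \eqref{eq:small}, the last two terms sum to at most $\delta_1:=T^{-5}$. Subtracting their partial sums from $e_i$ gives a bounded non-increasing sequence $\tilde e_i$ within $\delta_1$ of $e_i$.

For each block $I_j=[2^j,2^{j+1})$ with $k_0\le2^j\le bT^{-2}$, let $d_j$ be the average of $|p_i|^2$ over $I_j$. The sequence $\tilde e$ falls by at least $d_j/4$ between the indices $2^j$ and $2^{j+1}$. Apply Lemma~\ref{lem:slide}(a) with the tent function on $[2^j,2^{j+1}]$. It shows that some $i_j\in I_j$ has
\[
|p_{i_j}|^2+|\nabla U(y_{i_j+1})|^2\le C(d_j+\delta_1).
\]
Consequently $\dist(\tilde e_{i_j},-U(\mathcal C))\le C(d_j+\delta_1)$.

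Suppose that $d_j>\delta_1$ for every block. Then (F3), applied to the intervals $[\tilde e_{i_{j+1}},\tilde e_{i_{j-1}}]$, bounds the number of blocks by $C\log\Lambda$, with $C$ independent of $C_1$. This is false for large $C_1$. Hence $d_j\le\delta_1$ for some $k=2^j$. On $[k,2k]$ the configuration varies by at most $\sum_{I_j}|p_i|/\beta_i\le C\Lambda^{\gamma/2}\sqrt{\delta_1}$, and it comes within $C\sqrt{\delta_1}$ of $\mathcal C$. This proves (i).

(ii) Lemma~\ref{lem:slide}(a) with $\psi=1$ gives $|F|^2+|Ly|^2\le C(|p|^2+|r|^2)$. Also,
\[
|y-y_n\one|^2\le|p|^2\sum_{j<n}j/\beta_j^2\le C|p|^2/\rho_n .
\]
Since $n\dist(y_n,\mathcal C)^2\le C|F|^2+C|y-y_n\one|^2$, we get $b\le C(|p|^2+|r|^2)/\rho_n$. It follows that $|p|^2\ge c\rho_nb$.

Let $\chi$ rise linearly from $0$ at $2k$ to $1$ at $3k$, and be constant on either side. Put $V=\chi p$. By Lemma~\ref{lem:slide}(b), \eqref{eq:pbound}, and the bound $\|\nabla^2U(y_i)-A_i\|\le C/\beta_i$ for $i\ge k_0$,
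\[
\nabla^2H(y)[V,V]\le-c\rho_n|p|^2+Ck+C|p||r|+C|p|^2/\beta_k .
\]
Each of the last three terms is $o(\rho_n|p|^2)$, and $|V|\le|p|$.
\end{proof}

From now on $C_2$ is large enough that $k\ge\sqrt b\ge T$. The next proof compares two trajectories whose noise differs in one direction, a device due to Jin et al.\ (2017).

\begin{lemma}\label{lem:escape}
Let $y,a,k$ be as in Lemma~\ref{lem:buffer}. From any initial state, the event
\begin{equation}\label{eq:tube}
|X^i_t-y_i|\le\delta\quad\text{for all }i\ge k,\ t\in[0,T]
\end{equation}
has probability at most $Ck^{-10}$.
\end{lemma}
\begin{proof}
For a unit vector $e$ chosen below, write $B_t=\tilde B_t+s\,e\min(t,1)$. Here $s=\scal e{B_1}$ is standard normal and independent of $\tilde B$. Fix $\tilde B$, and suppose that two values $s,s'$ both produce \eqref{eq:tube}. It suffices to show that $\varsigma:=\sqrt2(s-s')$ satisfies $|\varsigma|\le Ck^{-10}$.

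The difference $\omega$ of the two trajectories solves
\[
\dot\omega=-L\omega-A(t)\omega+\varsigma e\,1_{\{t\le1\}},\qquad\omega(0)=0,
\]
where $A(t)$ is block diagonal. For $i\ge k$ we have $\|A_i(t)-\nabla^2U(y_i)\|\le M\delta$ and $|\omega_i|\le1$. We use the maximum principle for the norms $|\omega_i|$. It applies because $\omega_i\cdot(L\omega)_i\ge|\omega_i|\sum_lL_{il}|\omega_l|$.

Choose $\alpha\in(0,1]$ so that all eigenvalues of $\nabla^2U$ on $\mathcal C$ have modulus at least $2\alpha$. Let $j=3k/2$ and
\[
h_i=\frac{\cosh(\theta(i-j)/\beta_k)}{\cosh(\theta k/(2\beta_k))}.
\]
Direct computation gives $-(Lh)_i\le C\theta h_i\le\frac\alpha2h_i$ for $k<i<2k$, if $\theta$ is a small constant. Also $h_k=h_{2k}=1$. Since $k/\beta_k=\ell_k^{\gamma/2}$ and $\gamma>2$, the midpoint value $h_j$ is smaller than any fixed negative power of $k$.

\emph{Case 1: $a$ is a local minimizer.} Then $A_i(t)\ge\alpha$ and $\nabla^2U(y_i)\ge\alpha$ on $[k,2k]$. Let $\mathcal A$ be the principal submatrix of $\nabla^2H(y)$ on the indices $i>j$. By Lemma~\ref{lem:buffer}(ii), its least eigenvalue is $-\lambda$ with $c\rho_n\le\lambda\le M$. Let $e$ be a corresponding unit eigenvector, extended by zero.

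The maximum principle on $[j,2k]$ gives $|e_i|\le h_i$. Applied next to $\omega$ on $[k,2k]$, it gives $|\omega_i(t)|\le C(1+|\varsigma|)h_i$. On $\{i>j\}$ set
\[
\eta=e^{-\lambda t}\omega,\qquad\eta^0(t)=\varsigma e\int_0^{\min(t,1)}e^{-\lambda t'}dt' .
\]
The other indices affect $\eta$ only through the boundary term $\beta_j^2\omega_j$. As $\mathcal A+\lambda\ge0$, Duhamel's formula gives
\[
\sup_{[0,T]}|\eta-\eta^0|\le M\delta T\sup_{[0,T]}|\eta|+CTk^2(1+|\varsigma|)h_j .
\]
Since $\delta T\to0$, it follows that $|\eta(T)|\ge c|\varsigma|-k^{-10}$. On the other hand $|\eta(T)|\le e^{-\lambda T}\sqrt n\le n^{-10}$. Hence $|\varsigma|\le Ck^{-10}$.

\emph{Case 2: $\nabla^2U(a)$ has least eigenvalue $-\lambda\le-2\alpha$.} Let $e_0\in\R^d$ be a corresponding unit eigenvector. Take $e_i=e_0/\sqrt{k-1}$ for $k<i<2k$, and zero elsewhere. On $[k,2k]$ set $\eta=e^{-\lambda t}\omega$, and
\[
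\eta^0_i(t)=\frac{\varsigma e_0}{\sqrt{k-1}}\int_0^{\min(t,1)}e^{-\lambda t'}dt',\qquad N:=|\eta_j^0(1)|\ge c|\varsigma|/\sqrt k .
\]
Let $E_i=A_i(t)-\nabla^2U(a)$, so that $\|E_i\|\le2M\delta$. For $k<i<2k$ the difference $\zeta=\eta-\eta^0$ solves
\[
\dot\zeta=-L\zeta-(\nabla^2U(a)+\lambda+E)\zeta-E\eta^0 .
\]
The maximum principle gives
\[
|\zeta_i(t)|\le N(e^{2M\delta t}-1)+(1+N)e^th_i .
\]
Take $i=j$ and $t=(20/\lambda)\log k\le T$, so that $|\eta_j(t)|\le k^{-20}$. We obtain $N\le k^{-20}+N/4+(1+N)k^{-20}$. Again $|\varsigma|\le Ck^{-10}$.
\end{proof}

\paragraph{Step 1: descent.}
Write $X_t=v_t+Z_t$, where
\[
v_t=-\int_0^te^{-(L+m)(t-s)}\nabla U_0(X_s)\,ds,\qquad
Z_t=e^{-(L+m)t}x+\sqrt2\int_0^te^{-(L+m)(t-s)}dB_s .
\]
Then $\|v_t\|_\infty\le R$. Since $De^{-Ls}$ has operator norm at most $s^{-1/2}$, also $0\le H(v_t)\le Cn$.

Assume for now that $|x|\le n$. The coordinates of the stochastic integral at unit $i$ have variance at most $G_{ii}\le C/\beta_i$, and their increments have variance at most $2|t-s|$. By the Gaussian maximal inequality, with probability $1-o(1)$,
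\begin{equation}\label{eq:noise}
|Z^i_t|^2\le\Lambda^2/\beta_i\qquad\text{for all }i\text{ and all }t\in[T,n].
\end{equation}
On this event $|Z_t|^2\le T$, so $|\dot v+\nabla H(v)|^2\le M^2T$ and
\begin{equation}\label{eq:dissip}
\tfrac d{dt}H(v_t)\le-\tfrac12|\nabla H(v_t)|^2+CT .
\end{equation}

For integers $1\le j\le\Pi^4$ put $t_j=jT$, $b_j=b(v_{t_j})$ and $H_j=H(v_{t_j})$. Call $j$ \emph{near $a\in\mathcal C$} if $\|v_{t_j}-a\one\|^2<\Pi^2$, and \emph{far} if $b_j\ge\Pi^2$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:descent}
H_{j+1}\le H_j-b_j/(8\Pi)\qquad\text{for every far }j .
\end{equation}
By \eqref{eq:dissip}, a failure at $j$ on the event \eqref{eq:noise} implies
\[
\int_{t_j}^{t_{j+1}}|\nabla H(v_t)|^2dt\le\Delta:=b_j/(2\Pi).
\]
In that case $\int_{t_j}^{t_{j+1}}|\dot v|^2dt\le3\Delta$. Over this window $H(v_t)$ varies by at most $2\Delta$, the path $v_t$ has squared diameter at most $3T\Delta$, and some time $t'$ has $|\nabla H(v_{t'})|^2\le\Delta$. Taylor expansion of $H$ about $v_{t'}$ then gives $\|v_t-v_{t'}\|^2\le CT\Delta$ throughout the window. In particular the set
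\[
\bigl\{y:\ \|y\|_\infty\le R,\ \ \|y-v_{t_j}\|^2\le CT\Delta,\ \ |\nabla H(y)|^2\le\Delta\bigr\}
\]
is non-empty.

This set is determined at time $t_j$. Condition on the past up to that time, and fix any $y$ in it. We have $b_j/2\le b(y)\le2b_j$, so Lemma~\ref{lem:buffer} applies to $y$. By Lemma~\ref{lem:local} and \eqref{eq:noise}, a failure at $j$ implies that for all $i\ge k$ and all $t$ in the window,
\[
|X^i_t-y_i|^2\le C(T\Delta+\Lambda^2)/\beta_k\le CT\Lambda^{C_1+\gamma/2}/\Pi\le\delta^2 .
\]
By Lemma~\ref{lem:escape} and the Markov property, this has probability at most $Ck^{-10}\le C\Pi^{-10}$. A union bound over $j$ proves \eqref{eq:descent}.

\paragraph{Step 2: leaving a synchronized critical point.}
Let $S_a=\{x:|x-a\one|^2\le4\Lambda\Pi^3\}$. The error bound of Theorem~\ref{thm:gap} gives $\mu(S_{a_*})=1-o(1)$. Hence $\mu(S_a)=o(1)$ for every other $a\in\mathcal C$. Integrating (F2) over $y\in S_a$ gives
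\begin{equation}\label{eq:harnack}
|P_tg(x)|\le e^{C\Lambda\Pi^3}\mu(S_a)^{-1/2}\|g\|_{L^2(\mu)}\qquad(x\in S_a,\ t\ge1).
\end{equation}
For $a\ne a_*$, the operator $1_{S_a}P_T1_{S_a}$ has norm at most $\mu(S_a)+e^{-T\gap}\le\frac12$ on $L^2(\mu)$, by Theorem~\ref{thm:gap}. Let $J_0=\lceil\Lambda^2\Pi^3\rceil$, and apply \eqref{eq:harnack} to $g=(1_{S_a}P_T)^{J_0-1}1_{S_a}$. From any point of $S_a$, the probability of lying in $S_a$ at each of the next $J_0$ grid times is at most $e^{C\Lambda\Pi^3}2^{1-J_0}$. With probability $1-o(1)$, no such stay begins at any $j\le\Pi^4$.

\paragraph{Step 3: reaching $a_*$.}
Work on the events of Steps 1 and 2. For $a\in\mathcal C$ we have $|H(v)-nU(a)|\le C\|v-a\one\|^2$. By \eqref{eq:descent}, a far step therefore lowers the energy by at least
\[
c\,\bigl(\Pi^2+\dist(H_j,nU(\mathcal C))\bigr)/\Pi.
\]
By (F3), a run of far steps has length at most $C\Lambda\Pi$.

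Suppose $j$ is near $a\ne a_*$. From then on the energy at grid times never exceeds $nU(a)+C\Pi^2$. This follows by induction. Far steps lower the energy. A step near $a'$ must have $U(a')\le U(a)$, because $\Pi^2=o(n)$, and by \eqref{eq:dissip} it ends with energy at most $nU(a')+C\Pi^2$.

By Step 2 and \eqref{eq:noise}, there is a first $j'\in(j,j+J_0]$ with $\|v_{t_{j'}}-a\one\|^2>\Lambda\Pi^3$. If $b_{j'}>\Lambda\Pi^3$, the next step lowers the energy by at least $\Lambda\Pi^2/8$. Otherwise $v$ has moved, in the preceding window, to the vicinity of a different critical point. Then $cn\le T\int|\dot v|^2dt$, and by \eqref{eq:dissip} the energy has fallen by $cn/T$. In both cases the energy drops below $nU(a)-\Lambda\Pi^2/9$. The next near step is therefore near some $a'$ with $U(a')<U(a)$.

After at most $|\mathcal C|$ such rounds, and so within $C\Lambda^2\Pi^3\le\Pi^4$ steps, some $j$ is near $a_*$. At that time $X_{t_j}\in S_{a_*}$.

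\paragraph{Step 4: exponential convergence.}
For $x'\in S_{a_*}$ and $|g|\le1$, inequality \eqref{eq:harnack} gives
\[
|P_tg(x')-\E_\mu g|\le2e^{C\Lambda\Pi^3-(t-1)\gap}.
\]
Let $\tau=2\Pi^4T$. By Step 3 and the strong Markov property, the law of $X_\tau$ is within $o(1)$ of $\mu$ in total variation, uniformly over $|x|\le n$.

We finish with the contraction argument of Hairer and Mattingly (2011). Let $\cV(x)=|x|^2/n$. The decomposition $X=v+Z$ gives $P_t\cV\le3e^{-2mt}\cV+C_0$ everywhere, with $C_0\ge1$. Consider the metric
\[
1_{\{x\ne x'\}}\bigl(24C_0+\cV(x)+\cV(x')\bigr).
\]
A maximal coupling at time $\tau$ contracts it by the factor $3/4$ in expectation. When $\cV(x)+\cV(x')\le24C_0$, this follows from the total variation bound together with $P_\tau\cV\le\frac14\cV+C_0$. Otherwise the latter inequality alone suffices. Iterating, we get
\[
|P_tg(x)-\E_\mu g|\le C(1+\cV(x))(3/4)^{t/\tau}
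\]
for all $x$, all $t\ge0$ and all $|g|\le1+\cV$. Bounded $g$ give the total variation estimate. Taking $g$ proportional to $\frac1n|x-a_*\one|^2$, and using $\err\le CQ_n/n$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The idea is that a very precise network must skip a range of temperatures, and an interface cannot cross that range. Constants in this proof do not depend on $W$.

By Lemma~\ref{lem:any}(b), $\tr G\le CQ$. Let $N(\theta)=\#\{i:G_{ii}>\theta\}$, so that $\int_0^\infty\theta N(\theta)\,d\theta/\theta=\tr G$. For a small constant $\varepsilon\in(0,\frac12)$ to be chosen, there is consequently a value
\[
\theta\in\bigl[1/n,\ e^{CQ/\varepsilon}/n\bigr]\qquad\text{with}\qquad N(\theta)\le\varepsilon/\theta .
\]
The set $I=\{i:G_{ii}\le\theta\}$ has at least $n/2$ elements.

Let $a\ne a_*$ be the given local minimizer. Choose $r_0<|a-a_*|/2$ and $c_1\in(0,m)$ so that
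\[
U(a+w)\ge U(a)+\tfrac{c_1}2|w|^2-C\,1_{\{|w|>r_0\}}\qquad(w\in\R^d).
\]
Write $\omega=x-a\one$, and define
\[
S=\{\max_{i\in I}|\omega_i|\le r_0\},\qquad S'=\{\max_{i\in I}|\omega_i|\le r_0/2\}.
\]
On $S$ we have
\[
\tfrac12\scal\omega{(L+c_1)\omega}-CN(\theta)\le H(x)-nU(a)\le\tfrac12\scal\omega{(L+M)\omega}.
\]
Under the centered Gaussian laws with precision matrices $L+c_1$ and $L+M$, each coordinate of $\omega_i$, $i\in I$, has variance at most $C\theta$. Both laws thus give the complement of $S'$ probability at most $Cne^{-c/\theta}$. Provided this is at most $\frac12$, inequality \eqref{eq:det} yields
\begin{equation}\label{eq:bottle}
\frac{\mu(S\setminus S')}{\mu(S')}\le Cn\exp\bigl(CN(\theta)+CQ-c/\theta\bigr).
\end{equation}
The constants here do not depend on $\varepsilon$. Fix $\varepsilon$ so that $CN(\theta)\le c/(2\theta)$. Then choose $c_0$ so that $Q\le c_0\log n$ implies $e^{CQ/\varepsilon}\le n^{1/3}$. We then have $1/\theta\ge n^{2/3}$, so the proviso holds and the ratio in \eqref{eq:bottle} is at most $e^{-c/\theta}$.

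On $S$, at least half of the units are at distance at least $r_0$ from $a_*$. Hence $\mu(S)\le CQ/n\le\frac12$. Let $f$ be a $(2/r_0)$-Lipschitz function of $\max_{i\in I}|\omega_i|$ which equals $1$ on $S'$ and $0$ off $S$. Then
\[
\cE(f)\le C\mu(S\setminus S'),\qquad\operatorname{Var}_\mu f\ge\mu(S')\mu(S^c)\ge\tfrac12\mu(S').
\]
Thus $\gap\le Ce^{-c/\theta}$, which gives the first claim.

For a vertex-transitive network take $\theta=\tr G/n\le CQ/n$. All the $G_{ii}$ equal $\theta$, so $N(\theta)=0$. The same argument gives $\gap\le Cn\exp(CQ-cn/Q)$. The second claim follows for small $c_0$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berglund, N., Fernandez, B., and Gentz, B. (2007). Metastability in interacting nonlinear stochastic differential equations, I and II. \emph{Nonlinearity}, 20.

Boffi, N. M. and Slotine, J.-J. (2020). A continuous-time analysis of distributed stochastic gradient. \emph{Neural Computation}, 32.

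Borovykh, A., Kantas, N., Parpas, P., and Pavliotis, G. A. (2020). On stochastic mirror descent with interacting particles: convergence properties and variance reduction. arXiv:2007.07704.

Bouvrie, J. and Slotine, J.-J. (2013). Synchronization and noise: a mechanism for regularization in neural systems. arXiv:1312.1632.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22.

Caltagirone, F., Franz, S., Morris, R. G., and Zdeborov\'a, L. (2014). Dynamics and termination cost of spatially coupled mean-field models. \emph{Phys. Rev. E}, 89. arXiv:1310.2121.

Casten, R. G. and Holland, C. J. (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. \emph{J. Differential Equations}, 27.

Dawson, D. A. (1983). Critical dynamics and fluctuations for a mean-field model of cooperative behavior. \emph{J. Stat. Phys.}, 31.

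Di Ges\`u, G. and Le Peutrec, D. (2017). Small noise spectral gap asymptotics for a large system of nonlinear diffusions. \emph{J. Spectral Theory}, 7. arXiv:1506.04434.

Dong, J. and Tong, X. T. (2020). Replica exchange for non-convex optimization. arXiv:2001.08356.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}.

Hassani, S. H., Macris, N., and Urbanke, R. (2012). Chains of mean-field models. \emph{J. Stat. Mech.}

Holley, R., Kusuoka, S., and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46.

Jimbo, S. and Morita, Y. (1994). Stability of nonconstant steady-state solutions to a Ginzburg--Landau equation in higher space dimensions. \emph{Nonlinear Anal.}, 22.

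Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. (2017). How to escape saddle points efficiently. In \emph{ICML}.

Kantas, N., Parpas, P., and Pavliotis, G. A. (2019). The sharp, the flat and the shallow: can weakly interacting agents learn to escape bad minima? arXiv:1905.04121.

Kontoyiannis, I. and Meyn, S. (2026). Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.

Kudekar, S., Richardson, T., and Urbanke, R. (2011). Threshold saturation via spatial coupling. \emph{IEEE Trans. Inform. Theory}, 57.

Leleu, T., Reifenstein, S., Yamamura, A., and Ganguli, S. (2026). Reshaping global loop structure to accelerate local optimization by smoothing rugged landscapes. arXiv:2602.01490.

Matano, H. (1979). Asymptotic behavior and stability of solutions of semilinear diffusion equations. \emph{Publ. RIMS}, 15.

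Needleman, D. J., Tiesinga, P. H. E., and Sejnowski, T. J. (2001). Collective enhancement of precision in networks of coupled oscillators. \emph{Physica D}, 155.

Risler, E. (2008). Global convergence toward traveling fronts in nonlinear parabolic systems with a gradient structure. \emph{Ann. Inst. H. Poincar\'e C}, 25.

Suykens, J. A. K., Vandewalle, J., and De Moor, B. (2001). Intelligence and cooperative search by coupled local minimizers. \emph{Int. J. Bifurcation and Chaos}, 11.

Tabareau, N., Slotine, J.-J., and Pham, Q.-C. (2010). How synchronization protects from noise. \emph{PLoS Comput. Biol.}, 6.

Vlaski, S. and Sayed, A. H. (2019). Linear speedup in saddle-point escape for decentralized non-convex optimization. arXiv:1910.13852.

Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109.

\endgroup
\end{document}
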